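\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{On the number of moment conditions in dynamic panel binary choice models with fixed effects and an arbitrary error distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent JEL classification: C13, C23, C25.\medskip

\noindent Keywords: dynamic panel binary choice models, fixed effects, moment conditions, non-logistic errors.

\begin{center}
\textbf{Abstract}
\end{center}

Kruiniger (2020) showed that the panel logit AR(1) model with fixed effects has $2^T-2T$ linearly independent moment functions, and Dano (2023) established the number $2^T-(T-p+1)2^p$ for the logit AR($p$) model. In this note we remove the logistic assumption. Counting the moment functions that are available for all values of the covariates and parameters, we prove that the logit numbers are upper bounds for every continuous, strictly increasing error distribution function, and that for each $T\geq p+2$ only the logistic attains them. When $T=p+2$, no other distribution has any such moment function. In the AR(1) model with $T\geq4$, every other distribution has at most $2^T-4T+2$ of them, and this bound is attained for each $T$. We also find the exact number, for all $p$ and all $T$ above an explicit threshold, when the distribution function is a rational function of an exponential. For the AR(1) model without covariates we find it for every distribution and every $T$.

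\newpage

\section{Proof that the logit model has the most moment functions}

Our setting is that of Honor\'e and Weidner (2020), henceforth H\&W, and Kruiniger (2020), except that the errors need not be logistic. Let $F:\R\to(0,1)$ be any continuous and strictly increasing distribution function, let $p\geq0$ and $T\geq\max(p,1)$, and suppose that
\[
\Pr(Y_t=1\mid Y_{t-1},Y_{t-2},\ldots,X=x,A=\alpha)=F\Big(x_t'\beta+\sum_{l=1}^p\gamma_lY_{t-l}+\alpha\Big),\qquad t=1,\ldots,T.
\]
The initial condition $(y_{1-p},\ldots,y_0)$ is given. Put $c_t=x_t'\beta$ and $\theta=(c,\gamma)\in\R^{T+p}$. As in the functional differencing approach of Bonhomme (2012), a function $m:\{0,1\}^T\to\R$ is a valid moment function at $\theta$ if
\[
\sum_{y\in\{0,1\}^T}m(y)\Pr(Y=y\mid\theta,\alpha)=0\quad\text{for all }\alpha\in\R.
\]
These functions form a space of dimension $2^T-r(\theta)$, where $r(\theta)$ is the dimension of the span of the $2^T$ functions $\alpha\mapsto\Pr(Y=y\mid\theta,\alpha)$.

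Extra moment functions may appear at special values of $\theta$, as they do in the logit AR(2) model when $x_2=x_3$. In line with the distinction that H\&W and Kruiniger draw between general and special moment functions, we define the \emph{number of general moment functions} as
\[
\ell=\ell(F,p,T)=\min_{\theta\in\R^{T+p}}\big(2^T-r(\theta)\big).
\]
It does not depend on the initial condition, which can be absorbed in $c$. Linear independence of functions is witnessed by a nonzero determinant of their values at finitely many points. Hence there are exactly $\ell$ linearly independent moment functions on a nonempty open set of values of $\theta$. If $F$ is real analytic, this is so for \emph{generic} $\theta$, that is, outside the zero set of a nonzero analytic function, and in particular for almost all $\theta$.

For logistic $F$, H\&W conjectured that $\ell=2^T-(T-p+1)2^p$. Kruiniger (2020) treated $p=1$, and also $p=2$ with $T\leq5$. Dobronyi et al.\ (2021) obtained the count for $p=1$ by another method, and Dano (2023) proved it for all $p$. Dano, Honor\'e and Weidner (2025, 2026) study logit models with more general fixed effects and with multinomial outcomes. For non-logistic $F$, Johnson (2004) and Davezies, D'Haultf\oe uille and Mugnier (2023) constructed moment functions in static models. The framework of Dobronyi et al.\ (Example 4 of their 2026 version) includes dynamic models in which $F(u)$ belongs to one of two families of rational functions of $e^u$. We are not aware of an earlier bound on $\ell$ for dynamic models that covers arbitrary $F$.

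Our bound depends on $F$ through a single number. Suppose that $F(u)=R(e^{\sigma u})$ for some $\sigma>0$ and some rational function $R$. Take $\sigma$ as large as possible, so that $R(z)$ is not a rational function of $z^k$ for any $k\geq2$. We call $d=\deg R$ the \emph{degree} of $F$. If there is no such representation, we put $d=\infty$. Thus $d=1$ if and only if $F$ is logistic, with some location and scale.

\begin{theorem}\label{th1}
For every continuous and strictly increasing distribution function $F$,
\[
\ell(F,p,T)\leq2^T-2^p\Big(1+\sum_{j=1}^{T-p}\min(j,d)\Big).
\]
\end{theorem}

Using $d\geq1$ in general, $d\geq2$ for non-logistic $F$, and the known logit count, we obtain:

\begin{corollary}\label{cor1}
For every such $F$ we have $\ell\leq2^T-(T-p+1)2^p$. For each $T\geq p+2$, equality holds if and only if $F$ is logistic. If $F$ is not logistic and $T\geq p+2$, then $\ell\leq2^T-(T-p)2^{p+1}$. In particular, $\ell=0$ when $T=p+2$.
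\end{corollary}

\textbf{Proof of Theorem \ref{th1}:} The lemmas that we use are stated and proved in the appendix. Spans may be taken over $\C$, as this does not change their dimensions. Write $f_a(\alpha)=F(\alpha+a)$ and
\[
\cS(c_1,\ldots,c_n)=\operatorname{span}\Big\{\prod_{j\in J}f_{c_j}:J\subset\{1,\ldots,n\}\Big\}.
\]
Then $r(c,0)=\dim\cS(c)$. Let $I_t=\{j\geq1:t-p\leq j<t\}$ and $n_t=\max(t-p-1,0)$. A \emph{node} in period $t$ is a pair $v=(t,s)$, where $s\in\{0,1\}^{I_t}$ specifies the lagged outcomes. The probability that $Y_t=1$ at $v$ is $f_{a_v}$, where $a_v=c_t+\sum_l\gamma_ly_{t-l}$. Different nodes give different linear functions $a_v$ of $\theta$. Period $t$ has $2^{|I_t|}$ nodes, so the theorem says that for some $\theta$,
\begin{equation}\label{goal}
r(\theta)\geq1+\sum_{t=1}^T2^{|I_t|}\min(n_t+1,d).
\end{equation}

For $d<\infty$ this is part of Lemma \ref{limit}, so let $d=\infty$. The right-hand side of (\ref{goal}) is at most $2^T$, because $n_t+1\leq2^{n_t}$. We may therefore assume that $\dim\cS(c)<2^T$ for all $c\in\R^T$. By Lemma \ref{regular}, the open set $\Omega$ of points at which $F$ is real analytic is then dense in $\R$.

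Let $V_t$ be the span of the probabilities of the histories $(y_1,\ldots,y_t)$, with $V_0$ the constants. For a node $v$ in period $t$, let $U_v$ be the span of the probabilities of the histories $(y_1,\ldots,y_{t-1})$ that lead to $v$. Then $V_t=V_{t-1}+\sum_vU_vf_{a_v}$, where the sum is over the nodes in period $t$. Let $V^{(v)}$ be the same space with the term for $v$ left out, and put $k_v=\dim V_t-\dim V^{(v)}$. This is the rank of the map $u\mapsto uf_{a_v}$ from $U_v$ to $V_t/V^{(v)}$. Adding the terms to $V_{t-1}$ one at a time shows that $\dim V_t-\dim V_{t-1}\geq\sum_vk_v$. It is therefore enough to find one $\theta$ at which
\begin{equation}\label{kv}
k_v\geq n_t+1\quad\text{for every node }v=(t,s).
\end{equation}
We will use the fact that at $\gamma=0$,
\begin{equation}\label{U0}
U_v=\cS(c_1,\ldots,c_{n_t})\cdot\prod_{j\in I_t}f_{c_j}^{s_j}(1-f_{c_j})^{1-s_j}.
\end{equation}
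We show (\ref{kv}) when (i) $\Omega\neq\R$ and when (ii) $\Omega=\R$.\medskip

\emph{Case (i).} Fix $\xi\notin\Omega$. The set $\Theta_1$ of $\theta$ such that $\xi+a_w-a_v\in\Omega$ for all nodes $w\neq v$ is open and dense. Likewise, we can choose $c^*$ with $\xi+c_j^*-c_t^*\in\Omega$ for all $j\neq t$.

Given $v=(t,s)$, write $\alpha=\xi-a_v+\omega$. The generators of $U_v$ involve only earlier periods. So there is an $\varepsilon>0$ such that they are jointly analytic in $(\omega,\theta)$ for $|\omega|<\varepsilon$ and $\theta$ near $(c^*,0)$. At $(c^*,0)$ the functions
\[
\prod_{j=1}^i\big(f_{c_j^*}-f_{c_j^*}|_{\omega=0}\big),\qquad i=0,\ldots,n_t,
\]
have distinct finite orders of vanishing at $\omega=0$, because $F$ is strictly increasing. By (\ref{U0}), the restriction of $U_v$ to $|\omega|<\varepsilon$ has dimension at least $n_t+1$. This remains true near $(c^*,0)$, so it holds for all $v$ at some $\theta\in\Theta_1$ near that point.

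At this $\theta$, suppose that $u\in U_v$ and $uf_{a_v}\in V^{(v)}$. Then both $u$ and $u\,F(\xi+\omega)$ are analytic near $\omega=0$. If $u$ were not identically zero there, $F$ would be meromorphic and continuous near $\xi$, hence analytic at $\xi$. So $u$ vanishes on $|\omega|<\varepsilon$, which proves (\ref{kv}).\medskip

\emph{Case (ii).} By Lemma \ref{regular} there are a space $W=\cS(b_1,\ldots,b_n)$ and analytic maps $b\mapsto g_b,h_b\in W$ such that
\begin{equation}\label{add}
h_bf_b=g_b\quad\text{for all }b\in\R,
\end{equation}
with $h_b\neq0$ outside a discrete set of $b$. Moreover, the field of meromorphic functions $L=\C(f_{b_1},\ldots,f_{b_n})$ contains every $f_b$. So $L$ is invariant under translations of $\alpha$. After shifting all $b_i$ by a suitable common amount, we get $L=\C(f_{b_1'},\ldots,f_{b_n'})$ with all $h_{b_i'}\neq0$.

Let $\cX$ be a normal complex projective variety with function field $L$. Since $d=\infty$, Lemma \ref{curve} gives $\dim\cX\geq2$. Choose a nonempty Zariski open set $\cX^\circ\subset\cX$ on which the elements of $W$ are regular, the functions $h_{b_i'}$, $f_{b_1'}$ and $1-f_{b_1'}$ have no zeros, and the map $(f_{b_1'},\ldots,f_{b_n'})$ is injective. We need two observations.

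First, let $\zeta_1,\ldots,\zeta_k$ be distinct points of $\cX^\circ$. For $b$ outside a discrete set, $h_b(\zeta_i)\neq0$ for all $i$, and the values $f_b(\zeta_i)=g_b(\zeta_i)/h_b(\zeta_i)$ are distinct and differ from $0$ and $1$. Indeed, each of these requirements says that a certain analytic function of $b$ is nonzero, and each is met at one of the $b_i'$.

Second, for all $a$ outside a countable set, $f_a$ has a pole along a prime divisor that meets $\cX^\circ$. To see this, let $Z_1,\ldots,Z_q$ be the prime divisors contained in $\cX\setminus\cX^\circ$. The order along $Z_i$ takes finitely many values on $W\setminus\{0\}$. So (\ref{add}) bounds the orders of the poles of $f_a$ along the $Z_i$, uniformly over all $a$ with $h_a\neq0$. Those $f_a$ that have no other poles therefore lie in one finite-dimensional space. There are only finitely many of them, because distinct translates of $F$ are linearly independent. (If $\sum_j\rho_jf_{a_j}=0$, then $\sum_j\rho_je^{-\mathrm{i}\tau a_j}=0$ for all $\tau$ near $0$, where the characteristic function of $F$ is nonzero. So all $\rho_j=0$.)

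Let $\Theta_2$ be the open dense set on which all the spaces $V_t$ and $V^{(v)}$ have their largest dimensions. Each $k_v$ is constant on $\Theta_2$, so we can treat the nodes separately. Fix $v=(t,s)$. Choose $a$ such that the hyperplane $\Theta^a=\{\theta:a_v=a\}$ meets $\Theta_2$ and $f_a$ has a pole along a prime divisor $Z$ that meets $\cX^\circ$. As $\dim Z\geq1$, we can pick $k=n_t+1$ distinct points $\zeta_1,\ldots,\zeta_k\in Z\cap\cX^\circ$.

The entries of $\theta$ other than $c_t$ are coordinates on $\Theta^a$, and each $a_w$ with $w\neq v$ is nonconstant there. By the first observation, for generic $\theta\in\Theta^a$ all $f_{a_w}$ with $w\neq v$ are regular at the $\zeta_i$. If $u\in U_v$ and $uf_a\in V^{(v)}$, then $u$ and $uf_a$ are regular at $\zeta_i$ while $f_a$ is not. So $u(\zeta_i)=0$. Hence $k_v$ is at least the rank of the matrix of values of the generators of $U_v$ at $\zeta_1,\ldots,\zeta_k$.

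The entries of this matrix are ratios of analytic functions of $(c_1,\ldots,c_{t-1},\gamma)$. Take $\gamma=0$ and $c_1=\cdots=c_{t-1}=b$, with $b$ as in the first observation. By (\ref{U0}), $U_v$ is then spanned by $1,f_b,\ldots,f_b^{k-1}$ times a factor that is nonzero at each $\zeta_i$. The rank is $k$ by the Vandermonde determinant. It is therefore $k$ for generic $\theta\in\Theta^a$, and in particular at some point of $\Theta^a\cap\Theta_2$. Thus (\ref{kv}) holds on $\Theta_2$.

Q.E.D.\bigskip

Remark 1: For $p=1$, Corollary \ref{cor1} shows that the bound $2^T-2T$ of Kruiniger (2020) holds for every $F$, and that attaining it for a single $T\geq3$ characterizes the logit model. For the logit model itself, his statement covers every $x$ and every $\gamma\neq0$ and includes an explicit basis. Theorem \ref{th1} concerns $\ell$, which is the dimension on a nonempty open set of $\theta$ in general, and at almost every $\theta$ when $F$ is analytic.

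Remark 2: For $p=0$ and $T=2$, the last assertion of Corollary \ref{cor1} reduces to the functional equation behind the impossibility theorem of Chamberlain (2010). The corollary extends that characterization to every lag order: at the shortest panel length at which the logit AR($p$) model has general moment functions, no other $F$ has any. Our results concern moment equalities, and we make no claims about identified sets.

Remark 3: When $p=0$, Theorem \ref{th1} is sharp for all $d$ and $T$. For $2\leq d<\infty$, let $F/(1-F)=e^{(d-1)u}+e^{du}$. After division by $\prod_t(1-f_{c_t})$, the probability of a history with $j$ ones is a combination of the functions $e^{k\alpha}$ with $j(d-1)\leq k\leq jd$. Each $j<T$ contributes $\min(j+1,d)$ new exponents, and only one history has $j=T$. For $d=\infty$ the same count works with $F/(1-F)=e^u+e^{\sqrt2u}$.

\section{Some exact results for non-logistic errors}

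The total number of nodes is
\[
N=(T-p+1)2^p-1.
\]
When $d<\infty$, putting the probabilities over a common denominator, as in Dobronyi et al.\ (2021), gives $r(\theta)\leq1+dN$. This bound is exact for the logit model. For other distributions it need not be, and the correction depends on the tails of $F$.

Write $R(z)=\sum_{k\geq1}r_kz^k$ near $0$ and $R(z)=1+\sum_{k\geq1}r_k'z^{-k}$ near $\infty$. Let $\Sigma_0$ be the set of all finite sums of integers $k$ with $r_k\neq0$, allowing repetitions and the empty sum. Define $\Sigma_\infty$ from the $r_k'$ in the same way. By the choice of $\sigma$, each set has greatest common divisor one. So each omits only finitely many positive integers, say $\delta_0$ and $\delta_\infty$ of them. Put $\delta=\delta_0+\delta_\infty$.

\begin{theorem}\label{th2}
If $d<\infty$ and $T\geq2(p+1)d^2$, then
\[
\ell(F,p,T)=2^T-1-dN+\delta.
\]
\end{theorem}

The logit formula is the case $d=1$, $\delta=0$. A mixture of $k$ logistic distributions with a common scale and distinct locations has $d=k$ and $\delta=0$. Such mixtures are weakly dense in the set of all distributions. The $k$th power of the logistic distribution function has $d=k$ and $\delta=k-1$. Theorems \ref{th1} and \ref{th2} together show that for every $F$,
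\[
\lim_{T\to\infty}\frac{2^T-\ell(F,p,T)}{2^pT}=d\in\{1,2,\ldots,\infty\}.
\]

We can also determine which distributions come second after the logistic. Say that $F$ has \emph{quadratic odds} if, for some $w_1,w_2,\sigma>0$,
\[
\frac{F(u)}{1-F(u)}=w_1e^{\sigma u}+w_2e^{2\sigma u}\qquad\text{or}\qquad\frac{1-F(u)}{F(u)}=w_1e^{-\sigma u}+w_2e^{-2\sigma u}.
\]
The square of the logistic distribution function is an example. These distributions belong to the family that Johnson (2004) and Davezies et al.\ (2023) used in static models.

\begin{theorem}\label{th3}
Suppose that $F$ is not logistic.

(a) Let $p=1$. Then $\ell=0$ for $T\leq3$, and
\[
\ell\leq2^T-4T+2\quad\text{for }T\geq4.
\]
Equality holds if $F$ has quadratic odds and, when $T\geq5$, only then.

(b) For any $p$ and any $T\geq8(p+1)$ we have $\ell\leq2^T-2N$, with equality if and only if $F$ has quadratic odds.
\end{theorem}

For example, when $p=1$ and $T=3,4,5,6$, the logit model has $2,8,22,52$ general moment functions. The largest numbers for any other distribution are $0,2,14,42$.

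Kruiniger (2020) also covers the AR(1) model without covariates. For that model we obtain the dimension for every $F$, $T$ and $\gamma\neq0$. Let $d_\gamma$ be the least total degree of a nonzero real polynomial $\Psi$ with $\Psi(F(\alpha),F(\alpha+\gamma))=0$ for all $\alpha$. Let $d_\gamma=\infty$ if there is none.

\begin{theorem}\label{th4}
Let $p=1$, $\beta=0$ and $\gamma\neq0$. Then $d_\gamma\geq2$, and the space of valid moment functions has dimension
\[
2^T-1-\sum_{j=1}^T\min(j,d_\gamma)\leq2^T-2T.
\]
\end{theorem}

The logit model has $d_\gamma=2$ for all $\gamma\neq0$. Other distributions can match it at special values: $F(u)=\exp(-e^{-u})$ has $d_\gamma=2$ at $\gamma=\log2$. When $d_\gamma=\infty$, the rank $1+T(T+1)/2$ is that of a Markov chain with two unrestricted transition probabilities, cf.\ Browning and Carro (2014). Theorems \ref{th2}--\ref{th4} are proved in the appendix.

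\appendix

\section{Appendix}

The proof of the first lemma uses smoothing by integration, a standard device in the theory of functional equations (Acz\'el, 1966). The second lemma is a variant of the classical argument about functions with an algebraic addition theorem, which goes back to Weierstrass.

\begin{lemma}\label{regular}
Suppose that $\dim\cS(c)<2^T$ for all $c\in\R^T$. Then $F$ is real analytic on a dense open set. If $F$ is analytic on $\R$, there are a space $W=\cS(b_1,\ldots,b_n)$ and analytic maps $b\mapsto g_b,h_b\in W$ that satisfy (\ref{add}), with $h_b\neq0$ outside a discrete set. In that case $f_b\in\C(f_{b_1},\ldots,f_{b_n})$ for every $b$.
\end{lemma}

\textbf{Proof:} We work over $\R$. Fix an open interval $I$.

\emph{Step 1: a local addition formula.} Call $n$ dependent if there are open intervals $J,C_1,\ldots,C_n$, with $J+C_j\subset I$, such that the $2^n$ products defining $\cS(b_1,\ldots,b_n)$ are linearly dependent on $J$ whenever all $b_j\in C_j$. Then $T$ is dependent, while $1$ is not because $F$ is strictly increasing. Choose $n\geq1$ such that $n$ is not dependent and $n+1$ is, with intervals $J,C_1,\ldots,C_{n+1}$.

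For each subinterval $J'\subset J$, the points of $C_1\times\cdots\times C_n$ at which the $2^n$ products are independent on $J'$ form a dense open set. By Baire's theorem, some $(b_1,\ldots,b_n)$ lies in this set for all $J'$ with rational endpoints. Its $M=2^n$ products $\psi_1,\ldots,\psi_M$ are then independent on every subinterval of $J$.

For each $b\in C_{n+1}$, the linear system
\begin{equation}\label{local}
F(\alpha+b)\sum_{i=1}^MH_i(b)\psi_i(\alpha)=\sum_{i=1}^MG_i(b)\psi_i(\alpha),\qquad\alpha\in J,
\end{equation}
has a nonzero solution $(H(b),G(b))$, and necessarily $H(b)\neq0$. Take a $b$ at which the rank of this system is largest, and a nonzero minor of that size. On an interval $C$ where the minor stays nonzero, Cramer's rule gives a nonzero solution whose entries are polynomials in finitely many functions $F(\alpha_g+b)$. We use this solution.

\emph{Step 2: smoothness.} We claim that for each $k$, $F$ is $C^k$ on a dense open set. This holds for $k=0$. Assume it for $k$. Choose $b_0\in C$ near which all $H_i$ and $G_i$ are $C^k$, and $\alpha_0\in J$ with $\sum_iH_i(b_0)\psi_i(\alpha_0)\neq0$. Let $\chi\geq0$ be a nonzero smooth function supported close to $\alpha_0$. Put $b=\xi-\alpha$ in (\ref{local}), multiply by $\chi(\alpha)$ and integrate over $\alpha$. For $\xi$ near $\alpha_0+b_0$ this gives
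\[
F(\xi)\sum_i\big(H_i*(\chi\psi_i)\big)(\xi)=\sum_i\big(G_i*(\chi\psi_i)\big)(\xi),
\]
and the sum on the left is nonzero. Each $\chi\psi_i$ is continuous and of bounded variation, as $F$ is continuous and monotone. Integration by parts shows that the convolutions are $C^{k+1}$. So $F$ is $C^{k+1}$ on a subinterval of $I$. Since $I$ was arbitrary, the claim follows.

\emph{Step 3: analyticity.} Functions whose Wronskian vanishes on an interval are linearly dependent on some subinterval. So there is an $\alpha_0\in J$ near which the $\psi_i$ are $C^{2M-1}$ and at which their Wronskian is nonzero. Take a subinterval of $\alpha_0+C$ on which $F$ is $C^{2M-1}$. For $\xi=\alpha_0+b$ in it, (\ref{local}) implies that the Wronskian of the $2M$ functions $\psi_i,\psi_if_b$ vanishes at $\alpha_0$. This is an equation
\[
\Pi\big(F(\xi),F'(\xi),\ldots,F^{(2M-1)}(\xi)\big)=0
\]
with a fixed polynomial $\Pi$. We have $\Pi\neq0$, because replacing $f_b$ by $(\alpha-\alpha_0)^M$ makes the Wronskian matrix block triangular with nonsingular diagonal blocks.

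Among the nonzero polynomial differential equations that $F$ satisfies on some part of this subinterval with nonempty interior, choose one of least order $k$, and then of least degree in $F^{(k)}$. We have $k\geq1$, as $F$ is strictly increasing. By minimality, the partial derivative of this polynomial with respect to $F^{(k)}$ is nonzero at some interior point of that part. Near this point, the implicit function theorem expresses $F^{(k)}$ as an analytic function of $F,\ldots,F^{(k-1)}$. Hence $F$ is analytic on a subinterval of $I$.

Finally, let $F$ be analytic on $\R$. Then (\ref{local}) extends to all $(\alpha,b)\in\R^2$, and we take $h_b=\sum_iH_i(b)\psi_i$ and $g_b=\sum_iG_i(b)\psi_i$. By continuity, the functions $\psi_i,\psi_if_b$ are linearly dependent also at the isolated $b$ where $h_b=0$. So every $f_b$ is a ratio of elements of $W$.

Q.E.D.

\begin{lemma}\label{curve}
Suppose that $F$ is analytic on $\R$ and that its translates generate a finitely generated field $L$ of transcendence degree one over $\C$. Then $d<\infty$.
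\end{lemma}

\textbf{Proof:} Let $\cX$ be the compact Riemann surface with function field $L$. Evaluation at $\alpha\in\R$ is a place of $L$ and so defines a point $\zeta(\alpha)\in\cX$. The map $\zeta$ is continuous, because finitely many functions in $L$ embed $\cX$ in a product of Riemann spheres. The function $f_0$ takes each of the values $0$ and $1$ at finitely many points of $\cX$. So the cluster sets of $\zeta(\alpha)$ as $\alpha\to\pm\infty$, being connected and finite, are single points $\zeta_\pm$. They satisfy $f_0(\zeta_-)=0$ and $f_0(\zeta_+)=1$.

Translation by $b$ induces an automorphism $\tau_b$ of $\cX$ with $\tau_b(\zeta(\alpha))=\zeta(\alpha+b)$. These automorphisms are distinct and they all fix $\zeta_\pm$. A compact Riemann surface of positive genus has only finitely many automorphisms that fix a given point. Hence $L=\C(z)$, and we can take $z(\zeta_-)=0$, $z(\zeta_+)=\infty$ and $z(\zeta(0))=1$.

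Each $\tau_b$ multiplies $z$ by a constant. As a function of $\alpha$, $z$ is therefore a continuous homomorphism from $\R$ to $\C\setminus\{0\}$. So $z=e^{\sigma\alpha}$ with $\operatorname{Re}\sigma>0$, and $F(\alpha)=R(e^{\sigma\alpha})$ for a rational $R$. As $\alpha\to-\infty$ we have $F(\alpha)\sim\rho e^{k\sigma\alpha}$ for some $\rho\neq0$ and $k\geq1$. Since $F>0$, $\sigma$ is real, and then so is $R$.

Q.E.D.\bigskip

\textbf{Analysis for distributions of finite degree:}\medskip

Let $d<\infty$. We rescale $\alpha$ and $\theta$ so that $\sigma=1$ and put $z=e^\alpha$. Then $f_a=R(e^az)$. Write $R=P/Q$ with $P$ and $Q$ coprime. As $R(0)=0$ and $R(\infty)=1$, both have degree $d$ and $Q(0)\neq0$. The idea of studying the probabilities through their poles in $z$ is taken from Dano (2023).

Given $c$, put $P_t(z)=P(e^{c_t}z)$, $Q_t(z)=Q(e^{c_t}z)$ and $\varphi_t=f_{c_t}=P_t/Q_t$. Let $A_t=\C[z]/(Q_t)$, an algebra of dimension $d$. A rational function $g$ without poles at the roots of $Q_t$ has a class in $A_t$. This class is zero if and only if $g\varphi_t$ has no pole at those roots. We write $c_J=(c_j)_{j\in J}$.

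\begin{lemma}\label{sep}
Let $Z\subset\C\setminus\{0\}$ be finite. For all but finitely many $b\in\R$, the function $f_b$ takes distinct values on $Z$, none of them $0$, $1$ or $\infty$, and has nonzero derivative on $Z$. Moreover, for generic $c$:

(a) $\varphi_j$ and $1-\varphi_j$ have invertible classes in $A_t$ whenever $j\neq t$;

(b) the image of $\cS(c_J)$ in $A_t$ has dimension at least $\min(|J|+1,d)$ whenever $t\notin J$.
\end{lemma}

\textbf{Proof:} Suppose that $R(e^bz_1)=R(e^bz_2)$ for infinitely many $b$. Then $R(z)=R(zz_2/z_1)$ identically. So $(z_2/z_1)^k=1$ whenever $r_k\neq0$, which forces $z_1=z_2$. The other assertions about $Z$, and (a), hold because $R$ has finitely many critical points and takes each value finitely often.

For (b), let $Z$ be the set of roots of $Q_t$, and set $c_j=b$ for all $j\in J$, with $b$ as above. Then $\cS(c_J)$ is spanned by $1,f_b,\ldots,f_b^{|J|}$. Since $f_b$ has distinct values and nonzero derivative on $Z$, its minimal polynomial in $A_t$ has degree $d$. This gives (b) at one point. The relevant matrix is rational in the $e^{c_j}$, so (b) holds generically.

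Q.E.D.\bigskip

Identify a function $m$ on $\{0,1\}^T$ with the multilinear polynomial in $\eta_1,\ldots,\eta_T$ that interpolates it. Write $m[c]=m(\varphi_1,\ldots,\varphi_T)$. This is the expectation of $m$ when $\gamma=0$, so $M_0=\{m:m[c]=0\}$ is the space of static moment functions. Let $\partial_j=\partial/\partial\eta_j$, $\partial_S=\prod_{j\in S}\partial_j$ and $\eta_S=\prod_{j\in S}\eta_j$. For $S\subset I_t$ define
\[
\lambda_{t,S}(m)=\text{the class of }(\partial_S\partial_tm)[c]\text{ in }A_t.
\]
Let $\Lambda$ be the linear map whose components are all the $\lambda_{t,S}$. Let $\Lambda_+$ be the restriction to $M_0$ of the components with $S\neq\emptyset$.

We order the pairs $(t,S)$ by $t$ and then by $|S|$, breaking ties arbitrarily. We bound ranks by \emph{triangularity}: for each component we exhibit polynomials on which all later components vanish, and we add up the dimensions that their images under that component span.

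\begin{lemma}\label{limit}
If $c$ satisfies (a) and (b) of Lemma \ref{sep}, then
\[
\max_\theta r(\theta)\geq1+\operatorname{rank}\Lambda=\dim\cS(c)+\operatorname{rank}\Lambda_+.
\]
Moreover, (\ref{goal}) holds for some $\theta$.
\end{lemma}

\textbf{Proof:} Keep $c$ fixed and let $\gamma$ be small. Let $\pi_j(y)$ be the factor of $\Pr(Y=y\mid\theta,\alpha)$ for period $j$. For a node $v=(t,s)$, the expectation of $m$ equals $B_v+f_{a_v}D_v$, where $B_v$ is a polynomial in the $f_{a_w}$ with $w\neq v$ and
\[
D_v=\sum_{y:\,y_{I_t}=s}(2y_t-1)\,m(y)\prod_{j\neq t}\pi_j(y).
\]
Express $D_v$ in the variable $z'=e^{a_v}z$. It involves only periods other than $t$. By (a), it has a class in the fixed algebra $\C[z']/(Q(z'))$, and this class is continuous in $\gamma$ near $0$. Let $\Lambda^\gamma(m)$ be the collection of these classes over all nodes.

There are arbitrarily small $\gamma$ for which the $N$ polynomials $Q(e^{a_v}z)$ are pairwise coprime, because a common root restricts $a_v-a_w$ to a finite set. For such $\gamma$, $B_v$ has no pole at the poles of $f_{a_v}$. So every valid moment function lies in the kernel of $\Lambda^\gamma$. Letting $\alpha\to-\infty$ shows that it also satisfies $m(0,\ldots,0)=0$. Rank is lower semicontinuous, so for a small $\gamma$ of this kind,
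\[
2^T-r(c,\gamma)\leq\dim\{m:m(0,\ldots,0)=0,\ \Lambda^0(m)=0\}.
\]
At $\gamma=0$,
\[
D_v=\big(\partial_tm|_{\eta_{I_t}=s}\big)[c]\cdot\prod_{j\in I_t}\varphi_j^{s_j}(1-\varphi_j)^{1-s_j},
\]
where the restriction sets $\eta_j=s_j$ for each $j\in I_t$. The product is invertible in $A_t$. By multilinear interpolation and Taylor's formula, these restrictions of $\partial_tm$, for $s\in\{0,1\}^{I_t}$, generate the same polynomial ideal as the $\partial_S\partial_tm$, for $S\subset I_t$. Hence $\Lambda^0$ and $\Lambda$ have the same kernel. This kernel contains the constants, so $r(c,\gamma)\geq1+\operatorname{rank}\Lambda$.

Next, $\lambda_{t,\emptyset}(m)=0$ for all $t$ if and only if $m[c]$ has no poles on the Riemann sphere, that is, if and only if $m\in M_0+\C$. These components therefore have rank $\dim\cS(c)-1$, which gives the stated equality.

Finally, let $m=g\,\eta_S\eta_t$ with $g$ multilinear in $\eta_1,\ldots,\eta_{n_t}$. All components later than $(t,S)$ vanish on $m$, and $\lambda_{t,S}(m)$ is the class of $g[c]$. By (b) and triangularity, $\operatorname{rank}\Lambda\geq\sum_t2^{|I_t|}\min(n_t+1,d)$.

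Q.E.D.\bigskip

Let $\cP_k$ denote the polynomials in $z$ of degree at most $k$. Let $\cH(c_1,\ldots,c_n)$ consist of the functions $g/(Q_1\cdots Q_n)$ with $g\in\cP_{dn}$ whose expansions in $z$ at $0$ and in $1/z$ at $\infty$ contain only exponents in $\Sigma_0$ and $\Sigma_\infty$, respectively. Clearly $\cS(c)\subset\cH(c)$.

\begin{lemma}\label{static}
If $dn+1\geq2\delta$, then $\dim\cH(c)=1+dn-\delta$ for all $c\in\R^n$. If $n\geq n^*=d(2d-1)$, this condition is satisfied and $\cS(c)=\cH(c)$ for generic $c\in\R^n$.
\end{lemma}

\textbf{Proof:} If $k\notin\Sigma_0$, then for each $0\leq i\leq k$ at least one of $i$ and $k-i$ is not in $\Sigma_0$. So $k<2\delta_0$, and the analogous bound holds at $\infty$. The $\delta$ restrictions that define $\cH(c)$ thus concern the first $2\delta_0$ coefficients at $0$ and the first $2\delta_\infty$ coefficients at $\infty$. When $dn+1\geq2\delta$, these can be prescribed freely through the lowest and the highest coefficients of $g$. This proves the first claim.

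\emph{Step 1: a subspace of bounded codimension.} Consider the two polynomials
\[
P(w)-f_0(z)Q(w),\qquad P(e^bw)-f_b(z)Q(e^bw)
\]
of degree $d$ in $w$ over $\C(z)$. They have the common root $w=z$. Choose $z_0$ at which the first has $d$ distinct nonzero roots, and choose $b$ as in Lemma \ref{sep} for this set of roots. At $z=z_0$ the greatest common divisor of the two polynomials then has degree one. Hence their $2d\times2d$ Sylvester matrix has rank $2d-1$ over $\C(z)$, and its kernel is spanned by $(1,z,\ldots,z^{2d-1})'$.

The signed maximal minors of $2d-1$ independent rows form a nonzero multiple of this vector. Each row is affine in $f_0$ or in $f_b$. So these minors lie in $\cS(c_1,\ldots,c_{2d-1})$ for suitable $c_j\in\{0,b\}$, which we now fix. Put $\kappa=(d-1)(2d-1)$. Clearing denominators, we obtain a nonzero $G\in\cP_\kappa$ such that
\begin{equation}\label{cond}
K_n:=\frac{G\,\cP_{dn-\kappa}}{Q_1\cdots Q_n}\subset\cS(c_1,\ldots,c_n)
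\end{equation}
for $n=2d-1$. As $P_j$ and $Q_j$ are coprime, $P_j\cP_k+Q_j\cP_k=\cP_{k+d}$ for $k\geq d-1$. So (\ref{cond}) holds for all $n\geq2d-1$, whatever the later $c_j$ are. Comparing dimensions with $\cH$ for large $n$ gives $\delta\leq\kappa$. Since $dn^*\geq2\kappa$, the condition $dn+1\geq2\delta$ holds for $n\geq n^*$.

\emph{Step 2: the remaining dimensions.} Let $\Gamma$ consist of the roots of $G$ with their multiplicities, together with $\infty$ with multiplicity $\kappa-\deg G$. Let $A$ be the $\kappa$-dimensional algebra of Taylor expansions at the points of $\Gamma$, truncated at these multiplicities. If $\kappa=0$ there is nothing more to prove. Otherwise, let $\mathcal B$ be the cofinite set of $b$ for which $f_b$ has no pole on $\Gamma$, and let $A'\subset A$ be the algebra generated by $1$ and these $f_b$.

We claim that $\dim A'\geq\kappa-\delta$. By Lemma \ref{sep}, and because $f_b(0)=0$ and $f_b(\infty)=1$, some $f_b$ separates the points of $\Gamma$ and has nonzero derivative at those other than $0$ and $\infty$. So $A'$ is the product of its components at the points of $\Gamma$, and it has the full component at each point other than $0$ and $\infty$. At $0$, the truncations of $f_b=\sum_kr_ke^{kb}z^k$, $b\in\mathcal B$, span every $z^k$ with $r_k\neq0$. So that component contains $z^k$ for all $k\in\Sigma_0$. The same reasoning applies at $\infty$, and the claim follows.

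Let $h_0=\prod_{j<2d}(\varphi_j-\rho)$, where the constant $\rho\neq1$ is chosen so that no $P_j-\rho Q_j$ with $j<2d$ vanishes at a root of $G$. Take all later $c_j$ in $\mathcal B$. For $h\in\cS(c_1,\ldots,c_n)$, the function $h/h_0$ is regular on $\Gamma$, and its class in $A$ is zero exactly when $h\in K_n$. Let $E_n\subset A$ be the space of these classes. Then
\[
1\in E_n,\qquad E_{n+1}=E_n+\varphi_{n+1}E_n,\qquad\dim\cS(c_1,\ldots,c_n)=dn-\kappa+1+\dim E_n.
\]
Choose each $c_{n+1}\in\mathcal B$ so that $E_{n+1}\neq E_n$ whenever this is possible. After at most $\kappa$ steps, $E_n$ is stable under multiplication by all $f_b$, $b\in\mathcal B$, and so contains $A'$. For $n\geq2d-1+\kappa=n^*$ we get $\dim\cS(c)\geq1+dn-\delta$ at one point $c$, and hence generically.

Q.E.D.\bigskip

\emph{Proof of Theorem \ref{th2}:}\medskip

The probability of a history is a product of factors $f_{a_v}$ or $1-f_{a_v}$ over distinct nodes. It therefore lies in the space $\cH$ built from all $N$ indices $a_v$. By Lemma \ref{static},
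\begin{equation}\label{upper}
r(\theta)\leq1+dN-\delta\quad\text{for all }\theta,\text{ provided that }dN+1\geq2\delta.
\end{equation}
This applies here since $N\geq T\geq n^*$.

For the converse, take $c$ generic, so that Lemma \ref{sep} applies and $\cS(c_J)=\cH(c_J)$ whenever $|J|\geq n^*$. Then $\dim\cS(c)=1+dT-\delta$. The target space of $\Lambda_+$ has dimension $d(N-T)$. By Lemma \ref{limit}, it suffices to show that $\Lambda_+$ is onto.

Fix $t$, a nonempty $S\subset I_t$ and an element $\phi\in A_t$. Let $J$ consist of the first $\min(n_t,n^*)$ periods, followed by as many of $t+(p+1),\,t+2(p+1),\ldots$ as are needed to make $|J|=n^*$. Its largest element is at most $(p+1)(n^*+1)\leq2(p+1)d^2\leq T$, and it is disjoint from $I_t\cup\{t\}$.

Put $K=S\cup\{t\}$. By Lemma \ref{sep}(b), $\cS(c_J)$ maps onto $A_j$ for each $j\in K$. So there are multilinear polynomials $g$ and $g_j$, $j\in K$, in the variables indexed by $J$, such that
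\[
g[c]=\phi\ \text{ in }A_t,\qquad g_j[c]=g[c]\prod_{i\in K\setminus\{j\}}\varphi_i\ \text{ in }A_j.
\]
The function $(g\eta_K-\sum_{j\in K}g_j\eta_j)[c]$ lies in $\cH(c_{J\cup K})$ and has no poles at the roots of $Q_j$ for $j\in K$. It therefore lies in $\cH(c_J)=\cS(c_J)$, and equals $g_0[c]$ for a multilinear $g_0$ in the variables indexed by $J$. Thus
\[
m=g\eta_K-\sum_{j\in K}g_j\eta_j-g_0\in M_0.
\]
We have $\partial_tm=g\eta_S-g_t$. So $\lambda_{t,S}(m)=\phi$, and $\lambda_{t,S'}(m)=0$ unless $S'\subset S$. Now let $t'>t$ and $S'\neq\emptyset$. If $t'\notin J$, then $\partial_{t'}m=0$. If $t'\in J$, then $m$ contains no variable with index in $I_{t'}$, so $\partial_{S'}m=0$. Hence all later components of $\Lambda_+$ vanish on $m$. By triangularity, $\Lambda_+$ is onto.

Q.E.D.\bigskip

\emph{Proof of Theorem \ref{th3}:}\medskip

Write $\bar r=2^T-\ell$. The claim for $p=1$ and $T\leq3$ follows from Theorem \ref{th1}. If $3\leq d\leq\infty$ and $T\geq p+2$, the same theorem gives $\bar r\geq2^p(3(T-p)-2)$. This exceeds $2N$ when $T-p\geq4$. For $p=1$, $T=4$ it equals $14=2N$. Since $2N=4T-2$ when $p=1$, only the case $d=2$ remains.

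Let $d=2$. The odds $R/(1-R)$ have degree two, vanish at $0$, are infinite at $\infty$, and are positive and finite on $(0,\infty)$. After a change of location,
\[
\frac{R}{1-R}=\frac{z(\mu+z)}{1+\mu'z},\qquad P=\mu z+z^2,\qquad Q=1+(\mu+\mu')z+z^2,
\]
with $\mu,\mu'\geq0$ and $\mu\mu'\neq1$. The choice of $\sigma$ gives $\mu+\mu'>0$. If $\mu>0$, then $\delta_0=0$. If $\mu=0$, then $R=z^2-\mu'z^3+\cdots$ and $\delta_0=1$. The same holds at $\infty$ with $\mu$ and $\mu'$ exchanged. So $\delta=1$ if $\mu\mu'=0$, which is the case of quadratic odds, and $\delta=0$ otherwise. Part (b) now follows from Theorem \ref{th2}.

For part (a), let $p=1$ and $T\geq4$, and take $c$ generic. The components of $\Lambda_+$ are $\lambda_t=\lambda_{t,\{t-1\}}$ for $t=2,\ldots,T$. By Lemma \ref{sep}(b),
\begin{equation}\label{ind}
1\text{ and }\varphi_i\text{ are linearly independent in }A_t\text{ whenever }i\neq t.
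\end{equation}
Considering the poles of $\varphi_t$ and $\varphi_1\varphi_t$, we see that each period $t\geq2$ raises $\dim\cS(c_1,\ldots,c_t)$ by at least two.\medskip

\emph{The case $\delta=1$.} We have $\dim\cS(c)\geq2T$. Let $i=4$ if $t=2$, and $i=1$ if $t\geq3$. By Lemma \ref{static}, $\dim\cS(c_i,c_{t-1},c_t)\leq6$. So the elements of $M_0$ that involve only $\eta_i,\eta_{t-1},\eta_t$ form a space of dimension at least two. All $\lambda_{t'}$ with $t'>t$ vanish on this space.

The map $\lambda_t$ is injective on it. Indeed, if $\lambda_t(m)=0$, then $\partial_{t-1}\partial_tm=0$ by (\ref{ind}). So $m=g_0+g_1\eta_{t-1}+g_2\eta_t$ with each $g_j$ affine in $\eta_i$. Since $m[c]=0$, the class of $g_1[c]$ in $A_{t-1}$ and that of $g_2[c]$ in $A_t$ are zero. By (\ref{ind}), $g_1=g_2=0$, and then $g_0=0$.

By triangularity, $\operatorname{rank}\Lambda_+=2(T-1)$. Lemma \ref{limit} and (\ref{upper}) give $\bar r=4T-2$.\medskip

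\emph{The case $\delta=0$.} Let $\Pi_j=\operatorname{span}\{P_j,Q_j\}\subset\cP_2$. In the basis $1,z,z^2$, this plane has the normal vector $(-\mu'e^{2c_j},e^{c_j},-\mu)$. Since $\mu\mu'\neq0$, any three of these vectors are independent. So $\Pi_i\cap\Pi_j$ is spanned by one polynomial $q_{ij}=q_{ji}$, and $q_{ij},q_{ik},q_{jk}$ is a basis of $\cP_2$ for distinct $i,j,k$. Any three of the $Q_j$ are independent as well.

We first show that $\dim\cS(c_1,c_2,c_3)=7$. The numerators of this space are spanned by the seven cubic monomials in $q_{12},q_{13},q_{23}$ that are not cubes. The homogeneous relations among these three polynomials are the multiples of one quadratic form, the equation of the conic that they parametrize. This form contains all three squares, because any two of the three polynomials span some $\Pi_j$ and so have no common zero on the Riemann sphere. Its product with a nonzero linear form therefore contains a cube. So the seven monomials are independent. It follows that $\dim\cS(c)\geq2T+1$.

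Define affine functions $B_{ij}$ by $B_{ij}(\varphi_i)=q_{ij}/Q_i$. Their slopes $\rho_{ij}$ are nonzero, because $Q_i\notin\Pi_j$ by (\ref{ind}). For distinct $i,j,k$, put
\[
m_{ijk}=B_{ij}(\eta_i)B_{jk}(\eta_j)B_{ki}(\eta_k)-B_{ik}(\eta_i)B_{ji}(\eta_j)B_{kj}(\eta_k).
\]
At $\eta=\varphi$ both products equal $q_{ij}q_{jk}q_{ik}/(Q_iQ_jQ_k)$, so $m_{ijk}\in M_0$. Furthermore,
\begin{equation}\label{der}
(\partial_jm_{ijk})[c]=B_{ki}(\varphi_k)\,\frac{\rho_{jk}q_{ij}-\rho_{ji}q_{jk}}{Q_i}=\nu_{ijk}\,B_{ki}(\varphi_k)\,\frac{Q_j}{Q_i}
\end{equation}
for a constant $\nu_{ijk}$, since the terms in $P_j$ cancel in the numerator. We have $\nu_{ijk}\neq0$ because $q_{ij}$ and $q_{jk}$ are independent. Comparing the poles of the two sides of (\ref{der}) at the roots of $Q_k$ shows that
\[
\lambda_t(m_{i,t-1,t})\text{ is a nonzero multiple of }Q_{t-1}/Q_i\text{ in }A_t.
\]
Two different indices $i,i'$ give independent elements of $A_t$, because $Q_i,Q_{i'},Q_t$ are independent.

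If $T\geq5$, use $i\in\{4,5\}$ for $t=2$, $i\in\{1,5\}$ for $t=3$, and $i\in\{1,2\}$ for $t\geq4$. In each case all later components vanish on $m_{i,t-1,t}$. So $\operatorname{rank}\Lambda_+=2(T-1)$ and $\bar r\geq4T-1$.

If $T=4$, use $m_{412}$ for $t=2$, the pair $m_{123},\eta_3m_{124}$ for $t=3$, and the pair $m_{134},m_{234}$ for $t=4$. The later components vanish again; in particular, $\lambda_4(\eta_3m_{124})=\lambda_{4,\emptyset}(m_{124})=0$. By (\ref{der}), $\lambda_3(\eta_3m_{124})$ is a nonzero multiple of $B_{41}(\varphi_4)Q_2/Q_1$. By (\ref{ind}), this is independent of $Q_2/Q_1$ in $A_3$. So $\operatorname{rank}\Lambda_+\geq5$ and $\bar r\geq9+5=14$.

Q.E.D.\bigskip

\emph{Proof of Theorem \ref{th4}:}\medskip

Let $g=f_0$ and $h=1-f_\gamma$ be the probabilities of leaving states $0$ and $1$. Let $\mathcal R_k$ be the space of functions of $\alpha$ given by polynomials in $(g,h)$ of total degree at most $k$. Let $V_T(y_0)$ be the span of the probabilities of the histories that start from $y_0$. We claim that
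\[
V_T(0)=\R+g\,\mathcal R_{T-1},\qquad V_T(1)=\R+h\,\mathcal R_{T-1}.
\]
This is clear for $T=1$. Assume it for $T$. Conditioning on $Y_1$ gives
\[
V_{T+1}(0)=(1-g)V_T(0)+gV_T(1)\subset\R+g\mathcal R_T.
\]
Summing over $y_{T+1}$ shows that $V_{T+1}(0)$ contains $V_T(0)$. It therefore contains the constants and $g(V_T(0)+V_T(1))=g\mathcal R_T$. The case $y_0=1$ is symmetric, so the claim holds. The functions $g$ and $h$ are positive, and they tend to zero as $\alpha\to-\infty$ and $\alpha\to\infty$, respectively. Hence $\dim V_T(y_0)=1+\dim\mathcal R_{T-1}$.

Suppose that $d_\gamma<\infty$. Let $\Psi_0$ be the greatest common divisor of the polynomials that vanish on the curve $\alpha\mapsto(g(\alpha),h(\alpha))$. After division by $\Psi_0$, these polynomials have finitely many common zeros. The curve is injective, so $\Psi_0$ vanishes on it for all but finitely many $\alpha$, and by continuity for all $\alpha$. Thus the polynomials that vanish on the curve are exactly the multiples of $\Psi_0$, and $\deg\Psi_0=d_\gamma$. It follows that
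\[
\dim\mathcal R_{T-1}=\sum_{j=1}^T\big(j-\max(j-d_\gamma,0)\big)=\sum_{j=1}^T\min(j,d_\gamma).
\]
This formula is also correct when $d_\gamma=\infty$.

Finally, suppose that $\rho_0+\rho_1f_0+\rho_2f_\gamma=0$. The limits at $\pm\infty$ give $\rho_0=0$ and $\rho_1=-\rho_2$. As $f_0\neq f_\gamma$, all three coefficients vanish. So $d_\gamma\geq2$.

Q.E.D.

\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}
\item Acz\'el, J. (1966). \emph{Lectures on Functional Equations and Their Applications}. Academic Press.

\item Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80, 1337--1385.

\item Browning, M. and J. M. Carro (2014). Dynamic binary outcome models with maximal heterogeneity. \emph{Journal of Econometrics} 178, 805--823.

\item Chamberlain, G. (2010). Binary response models for panel data: identification and information. \emph{Econometrica} 78, 159--168.

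\item Dano, K. (2023). Transition probabilities and moment restrictions in dynamic fixed effects logit models. arXiv:2303.00083.

\item Dano, K., B. E. Honor\'e and M. Weidner (2025). Binary choice logit models with general fixed effects for panel and network data. arXiv:2508.11556.

\item Dano, K., B. E. Honor\'e and M. Weidner (2026). Dynamic panel multinomial logit models. arXiv:2610.17104.

\item Davezies, L., X. D'Haultf\oe uille and M. Mugnier (2023). Fixed effects binary choice models with three or more periods. \emph{Quantitative Economics} 14. arXiv:2009.08108.

\item Dobronyi, C., J. Gu, K. i. Kim and T. M. Russell (2021, revised 2026). Identification of dynamic panel logit models with fixed effects. arXiv:2104.04590.

\item Honor\'e, B. E. and M. Weidner (2020). Moment conditions for dynamic panel logit models with fixed effects. arXiv:2005.05942. Published in \emph{Review of Economic Studies} 92 (2025), 3112--3137.

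\item Johnson, E. G. (2004). Identification in discrete choice models with fixed effects. Working paper, Bureau of Labor Statistics.

\item Kruiniger, H. (2020, revised 2023). Further results on the estimation of dynamic panel logit models with fixed effects. arXiv:2010.03382.
\end{list}

\end{document}
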